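# Convex sets without tradeoff directions. The exact class of ordering cones

Claude

*Autonomous unpublished manuscript*

**Abstract** Let Ω be a closed convex cone with a base in a Banach space. Suppose that Ω is not normal, or contains an isomorphic copy of the positive cone of C[0,1]. We show that every compact convex set can then be approximated by compact convex sets having no nonzero tradeoff direction at any point. For every other Ω, each compact convex set without a greatest element has a line of proper tradeoff directions at a dense set of its Pareto points.

**Key words:** tradeoff directions, proper efficiency, tangent cones, normal cones, cone-concave curves

## 1 Introduction

Tradeoff directions were introduced by Henig and Buchanan [9] for convex problems in $R^n$, and extended to nonconvex problems in [14], [12]. Bednarczuk [2] studied them in normed spaces. She observed that zero is the only tradeoff direction when the tangent cone lies in the negative of the ordering cone. For cones with a compact base she proved that tradeoff directions at properly efficient points of closed convex sets are tangent to the Pareto set. She also obtained tangency to the properly efficient set when, in addition, the space is weakly complete and the cone is completely regular.

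Such results carry information only where a nonzero tradeoff direction exists. For a cone with a compact base, the obstruction noted in [2] is the only one at a properly efficient point. We determine how far beyond compact bases existence persists. At a prescribed point it fails as soon as some strictly positive functional defines an unbounded base (Proposition 2.1). The main question is whether it can fail at all points of a compact convex set with no greatest element. We prove that this happens exactly when the cone is not normal or contains a copy of the positive cone of $C[0,1]$ (Theorem 3.4).

By the Arrow–Barankin–Blackwell theorem, properly efficient points are dense in the Pareto set of a compact convex set for every closed convex cone with a base, see [7]. Our result identifies the cones for which these points can be chosen to carry nonzero tradeoff directions. Compactness always refers to the norm topology. We do not treat weakly compact sets.

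Throughout, $Y$ is a real Banach space and $\Omega\ne\{0\}$ is a closed convex cone in $Y$. We write $x\le y$ for $y-x\in\Omega$, and put $\Omega^{\geq}=\Omega\setminus\{0\}$ and
$$\Omega^*=\{g\in Y^*\mid g\ge 0\text{ on }\Omega\},\qquad \Omega^{\#}=\{g\in Y^*\mid g>0\text{ on }\Omega^{\geq}\}.$$
We assume that $\Omega$ has a base, that is, it is generated by a convex set whose closure omits $0$. Equivalently, $\Omega^\#\neq\emptyset$. **We fix $f\in\Omega^\#$.**

The notation is that of [2]. A point $y\in A$ belongs to the Pareto set $P(A)$ if $A\cap(y+\Omega^{\geq})=\emptyset$. It is properly efficient, $y\in GP(A)$, if $A\cap(y+C)=\{y\}$ for some convex cone $C\ni0$ with $\Omega^\geq\subset\operatorname{int}C$. The Bouligand tangent cone is denoted by $T_A(y)$. For convex $A$ it is the closed cone generated by $A-y$.

**Definition 1.1** ([9], [2]) *Let $y\in P(A)$. The elements of $PT_A(y)=P(T_A(y))$ are the* tradeoff directions *at $y$, and those of $GPT_A(y)=GP(T_A(y))$ are the* proper tradeoff directions.

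We call $A$ *tradeoff-free* if $PT_A(y)\subset\{0\}$ for all $y\in P(A)$.

**Remark 1.1** Let $A$ be nonempty, compact and convex. Every $a\in A$ lies below a Pareto point, namely a maximizer of $f$ on $A\cap(a+\Omega)$. Hence $P(A)$ is a singleton if and only if $A$ has a greatest element $y$. In that case $T_A(y)\subset-\Omega$, and $A$ is tradeoff-free for the reason given in [2, Proposition 2.1].

## 2 Basic facts and definitions

The first lemma is the usual scalarization of proper efficiency.

**Lemma 2.1** *Let $A$ be convex. Then $y\in GP(A)$ if and only if some $g\in\Omega^\#$ attains its maximum over $A$ at $y$.*

**Proof.** Given $g$, take $C=\{g>0\}\cup\{0\}$. Conversely, let $C$ be as in the definition. If $C=Y$, then $A=\{y\}$ and we take $g=f$. Otherwise we separate $A-y$ from $\operatorname{int}C$. □

**Lemma 2.2** *Let $g\in\Omega^\#$, let $x_n\in\Omega$ be unit vectors with $g(x_n)\to0$, and let $E\subset Y$ be a finite-dimensional subspace. Then $(x_n)$ has a basic subsequence whose closed span meets $E$ only at $0$.*

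**Proof.** We use the Kadec–Pełczyński criterion [1, Theorem 1.5.6]: a bounded set whose norm closure omits $0$ contains a basic sequence, unless its weak closure is weakly compact and omits $0$. Every weak cluster point of $(x_n)$ lies in $\Omega\cap\ker g=\{0\}$, so there is a basic subsequence. The closed spans of its tails decrease to $\{0\}$. Since $\dim E<\infty$, one of them meets $E$ trivially. □

Existence at a prescribed point is easy to characterize. Condition (ii) below says that all bases defined by continuous functionals are bounded; see [6] for such cones.

**Proposition 2.1** *The following are equivalent.*

*(i) For every closed convex $A$ and every $y\in GP(A)$ with $T_A(y)\not\subset-\Omega$, there is a nonzero tradeoff direction at $y$.*

*(ii) For every $g\in\Omega^\#$ there is $c>0$ such that $g(x)\ge c\|x\|$ on $\Omega$.*

*If (ii) fails, then (i) fails for a compact convex set.*

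**Proof.** Assume (ii). We use the argument of Bishop and Phelps [3]. Put $T=T_A(y)$ and take $g\in\Omega^\#$ with $g\le0$ on $T$. Starting from $d_0\in T\setminus(-\Omega)$, choose $d_{n+1}\in T_n:=T\cap(d_n+\Omega)$ with $g(d_{n+1})\ge\sup_{T_n}g-2^{-n}$. The closed sets $T_n$ decrease, and $\operatorname{diam}T_{n+1}\le2^{1-n}/c$. Their unique common point $d$ is efficient in $T$. It is nonzero because $d\ge d_0$.

Suppose that (ii) fails for $g$. Choose unit vectors $x_n\in\Omega$ with $g(x_n)\le2^{-n}$, $n\ge1$. By perturbing and rescaling a nonzero element of $\ker g$, we find $d\notin-\Omega$ with $g(d)=-1$. By Lemma 2.2 we may assume that $(d,x_1,x_2,\dots)$ is basic. The convergent sums
$$ad+\sum_n a_nx_n,\qquad 0\le a_n\le a,$$
form a closed convex cone $K\not\subset-\Omega$ on which $g\le0$. For a nonzero element of $K$ we have $a>0$ and $a_n\to0$, so some $a_n$ can be increased. Thus $P(K)=\{0\}$.

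Let $(k_j)$ be dense in the unit ball of $K$. The set $A=\overline{\operatorname{co}}\{k_j/j\mid j\ge1\}$ is compact, $0\in GP(A)$, and $T_A(0)=K$. □

In the next example tradeoff directions are absent at every point.

**Example 2.1** Let $Y=C[0,1]$, ordered by the cone $C_+[0,1]$ of nonnegative functions. Put
$$p_t(x)=-|t-x|,\qquad A=\overline{\operatorname{co}}\{p_t\mid t\in[0,1]\}.$$
This is the outcome set for placing one facility at random, with a customer at each $x\in[0,1]$.

By concavity in $t$, every $u\in A$ satisfies $u\le p_t$ for $t=-u(0)$. The strictly positive functional $u\mapsto u(t)+\int_0^1u$ is maximal over $A$ at $p_t$. Hence $P(A)=GP(A)=\{p_t\mid t\in[0,1]\}$.

Let $\kappa:R\to[0,1]$ be the nearest point map, and define a bounded operator on $C[0,1]$ by
$$(D_tu)(x)=u(\kappa(2x-t)).$$
The function $|t-x|-|s-x|$ is constant for $x\le0$ and for $x\ge1$. Therefore
$$D_t(p_s-p_t)=2\,(p_{(s+t)/2}-p_t).\tag{1}$$
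If $D_tu=u$, then $u((x+t)/2)=u(x)$ for all $x\in[0,1]$. Iterating and using continuity at $t$, we get
$$D_tu=u\ \Longrightarrow\ u\text{ is constant}.\tag{2}$$
Finally,
$$(p_s-p_t)(1)=s-t=-(p_s-p_t)(0).\tag{3}$$
By (1) and concavity, every $u\in T_A(p_t)$ satisfies $D_tu\in T_A(p_t)$ and $D_tu\ge u$. So a tradeoff direction is constant by (2), and zero by (3). Thus $A$ is tradeoff-free.

**Definition 2.1** *The cone $\Omega$ is* normal *if there is $M$ such that $0\le x\le y$ implies $\|x\|\le M\|y\|$. It* contains a copy of $C_+[0,1]$ *if there is an isomorphic embedding $J:C[0,1]\to Y$ with $J(C_+[0,1])\subset\Omega$.*

*A* splitting tree *in $\Omega$ is a family $\omega_s\in\Omega$, indexed by the finite 0–1 words $s$, such that*
$$\omega_s\ge\omega_{s0}+\omega_{s1}\quad\text{for all }s,\qquad\inf_s\|\omega_s\|>0.$$

We write $|s|$ for the length of a word. If $\Omega$ is not normal, there are $0\le x_n\le u_n$ with $\|x_n\|=1$ and $\|u_n\|\le4^{-n}$. With $\omega=\sum_{n\ge1}2^nu_n$ we obtain
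$$\|x_n\|=1,\qquad 0\le x_n\le2^{-n}\omega\qquad(n\ge1).\tag{4}$$

The next proposition is close to the embedding theorems of Rosenthal [15], Lotz and Rosenthal [11], and Michalak [13]. We give a direct proof of the form that we need.

**Proposition 2.2** *The cone $\Omega$ contains a splitting tree if and only if it is not normal or contains a copy of $C_+[0,1]$.*

**Proof.** ← Suppose that (4) holds. Fix $j\ge1$ with $4^{-j}\|\omega\|\le1/2$, and put $\omega_s=4^{-m}\omega+x_{2m}$, where $m=|s|+j$. Then $\|\omega_s\|\ge1/2$ and $\omega_{s0}+\omega_{s1}\le4^{-m}\omega\le\omega_s$.

If $J$ is a positive embedding, choose nonnegative functions $u_s$ of norm one such that $u_{s0}$ and $u_{s1}$ have disjoint supports, on which $u_s=1$. Then $(Ju_s)$ is a splitting tree.

→ Let $\Omega$ be normal with constant $M$, and let $(\omega_s)$ be a splitting tree, scaled so that $\|\omega_s\|\ge M$.

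Let $K$ be the set of all finite and infinite 0–1 words. Padding finite words with a third symbol makes $K$ a closed subset of the compact metrizable space $\{0,1,*\}^{N}$. The set $[s]$ of words beginning with $s$ is clopen. The indicators $1_{[s]}$ are linearly independent and span a dense subalgebra of $C(K)$. Define $U$ on this subalgebra by $U1_{[s]}=\omega_s$. For $\varphi$ in the subalgebra and $n$ large,
$$U\varphi=\sum_{|s|<n}\varphi(s)(\omega_s-\omega_{s0}-\omega_{s1})+\sum_{|s|=n}\varphi(s)\omega_s.$$
Thus $U$ is positive. By normality it is bounded, so it extends to a positive operator $U:C(K)\to Y$.

Normality also gives $\operatorname{dist}(\omega_s,-\Omega)\ge1$. Hence there is $g_s\in\Omega^*$ with $\|g_s\|\le1$ and $g_s(\omega_s)\ge1$. For an infinite word $\xi$, let $g_\xi$ be a weak* cluster point of the $g_s$ along the initial segments of $\xi$. Since the $\omega_s$ decrease along $\xi$, we have $g_\xi(\omega_s)\ge1$ for all these segments. Therefore the positive measure $\mu_\xi=U^*g_\xi$ satisfies
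$$\mu_\xi(\{\xi\})\ge1,\qquad\mu_\xi([s]\setminus\{\xi\})\le\tfrac12$$
for some initial segment $s$ of $\xi$.

One word $s$ serves for all $\xi$ in an uncountable set $H$. The closure of $H$ contains a Cantor set. By Tietze's theorem there is a continuous $\pi:K\to[0,1]$ with $\pi(\operatorname{cl}H)=[0,1]$. The operator $Ju=U(1_{[s]}\cdot(u\circ\pi))$ is bounded and positive on $C[0,1]$, and
$$\|Ju\|\ge\sup_{\xi\in H}|g_\xi(Ju)|\ge\sup_{\xi\in H}|u(\pi(\xi))|-\tfrac12\|u\|=\tfrac12\|u\|.$$
□

## 3 Main results

We first construct tradeoff-free sets for every cone with a splitting tree. We then show that for the other cones only the trivial compact convex examples of Remark 1.1 remain.

A map $G$ on a convex set is *$\Omega$-concave* if $G(\theta s+(1-\theta)t)\ge\theta G(s)+(1-\theta)G(t)$ for $\theta\in[0,1]$. Equivalently, $g\circ G$ is concave for each $g\in\Omega^*$. The second case of the next proof adapts the classical nowhere differentiable curve $t\mapsto(n^{-1}\sin nt)_n$ in $c_0$.

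**Lemma 3.1** *Suppose that $\Omega$ is not normal or contains a copy of $C_+[0,1]$. Let $E\subset Y$ be a subspace of dimension $k\ge1$, identified with $R^k$ by means of a basis. There are a closed subspace $Z$ with $E\cap Z=\{0\}$ and a continuous $\Omega$-concave map $G:[0,1]^k\to Z$ with the following properties.*

*(i) The function $g\circ G$ is Lipschitz for each $g\in\Omega^*$.*

*(ii) Let $X\subset[0,1]^k$ be a polytope, let $\varepsilon>0$, and put $F(t)=t+\varepsilon G(t)$. Then the compact convex set $A=\overline{\operatorname{co}}\,F(X)$ is tradeoff-free, and $P(A)\subset F(X)$.*

**Proof.** We begin with a reduction of (ii), valid for any $Z$ and $G$ as in the statement. The direct sum $E\oplus Z$ is closed and topological, and we write its elements as pairs. The set
$$\{(t,z)\mid t\in X,\ z\le\varepsilon G(t)\}$$
is closed and convex, so it contains $A$. This gives $P(A)\subset F(X)$.

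Fix $t\in X$. Then $T=T_A(F(t))$ is the closed convex cone generated by the vectors $F(s)-F(t)$, $s\in X$. It suffices to show that
$$\text{for each }v\in T\setminus\{0\}\text{ there is }v'\in T\text{ with }v'-v\in\Omega^\geq\cap Z.\tag{5}$$
The automorphism $(a,z)\mapsto(a,\varepsilon z)$ preserves $\Omega^\geq\cap Z$, so we may take $\varepsilon=1$.

*Case 1: there is a positive embedding $J$ of $C[0,1]$.* Take infinitely many disjoint open subintervals of $[0,1]$. The spaces of functions supported in them are linearly independent. Hence, for one of these intervals $I$, the image under $J$ of the corresponding space meets $E$ trivially.

Place $k$ given functions on $k$ disjoint closed subintervals of $I$, and extend them by linear interpolation to a function supported in $I$. Composing with $J$ gives a positive isomorphism $J_k$ of $(C[0,1])^k$ onto a closed subspace $Z$ with $E\cap Z=\{0\}$. In the notation of Example 2.1, put
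$$G(t)=J_k(p_{t_1},\dots,p_{t_k}).$$
This map is Lipschitz and $\Omega$-concave.

Define a bounded operator on $E\oplus Z$ by
$$D\big(a,J_k(u_1,\dots,u_k)\big)=\big(a,J_k(D_{t_1}u_1,\dots,D_{t_k}u_k)\big).$$
By (1),
$$D(F(s)-F(t))=2\big(F(\tfrac{s+t}2)-F(t)\big).$$
This vector belongs to $T$, and it exceeds $F(s)-F(t)$ by $2G(\frac{s+t}2)-G(s)-G(t)\in\Omega\cap Z$. Consequently $Dv\in T$ and $Dv-v\in\Omega\cap Z$ for all $v\in T$.

Suppose that $v=(a,J_k(u_1,\dots,u_k))\in T$ and $Dv=v$. By (2), each $u_i$ is constant. By (3), $u_i(1)=a_i=-u_i(0)$. Hence $v=0$, and (5) holds with $v'=Dv$.

*Case 2: $\Omega$ is not normal.* Take $x_n$ and $\omega$ as in (4). Then $f(x_n)\to0$, so Lemma 2.2 applies. In particular $\Omega\not\subset E$. After adding an element of $\Omega$ to $\omega$, if necessary, we have $\omega\notin E$.

Passing to a subsequence and relabelling, we obtain a normalized basic sequence $x_{n,i}$, where $n\ge1$ and $1\le i\le k$, such that
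$$0\le x_{n,i}\le4^{-n}\omega,$$
and whose closed span $Z_0$ meets $E\oplus R\omega$ trivially. Put $Z=R\omega\oplus Z_0$. Let $\omega^*$ and $x^*_{n,i}$ be the coordinate functionals on $Z$. With $|\cdot|$ the Euclidean norm, define
$$G(t)=-|t|^2\omega+\sum_{n,i}2^{-n}\sin(2^nt_i)\,x_{n,i}.$$
The series converges uniformly.

For $g\in\Omega^*$, the function $\varphi_g=g\circ G$ is of class $C^2$. Its Hessian is diagonal, with diagonal entries in $[-3g(\omega),-g(\omega)]$. This proves $\Omega$-concavity and (i), and gives
$$-\tfrac32g(\omega)|s-t|^2\le\varphi_g(s)-\varphi_g(t)-\langle\nabla\varphi_g(t),s-t\rangle\le-\tfrac12g(\omega)|s-t|^2.\tag{6}$$

The continuous linear functional
$$b(a,z)=-\omega^*(z)-2\langle t,a\rangle$$
takes the value $|s-t|^2$ at $F(s)-F(t)$. By (6) and Taylor's formula, the inequalities
$$g(z)\le\langle\nabla\varphi_g(t),a\rangle-\tfrac12g(\omega)b(v),\tag{7}$$
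$$|x^*_{n,i}(z)-a_i\cos(2^nt_i)|\le2^{n-1}b(v)\tag{8}$$
hold for the generators $v=(a,z)$ of $T$. Each inequality defines a closed convex cone, so they hold on all of $T$.

Let $v=(a,z)\in T$, and suppose first that $b(v)=0$. The coefficients $x^*_{n,i}(z)$ tend to zero, so (8) gives $a_i\cos(2^nt_i)\to0$. Since $\cos2\theta=2\cos^2\theta-1$, the cosines cannot tend to zero. Hence $a=0$. Now (8) and $b(v)=0$ show that all coordinates of $z$ vanish, and $v=0$.

Thus $b(v)>0$ whenever $v\in T\setminus\{0\}$. The vector $a$ is tangent to the polytope $X$ at $t$, so $t+ha\in X$ for small $h>0$. Put
$$v'=(a,z')=h^{-1}(F(t+ha)-F(t))\in T.$$
By (6) and (7),
$$g(z'-z)\ge\tfrac12g(\omega)\big(b(v)-3h|a|^2\big)\qquad\text{for all }g\in\Omega^*.$$
For small $h$ the last factor is positive. Then $z'-z\in\Omega$, and taking $g=f$ shows that $z'\ne z$. This proves (5). □

**Theorem 3.1** *Suppose that $\Omega$ is not normal or contains a copy of $C_+[0,1]$.*

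*(i) Every nonempty compact convex set $A_0$ is a limit, in the Hausdorff metric, of tradeoff-free compact convex sets. If $A_0$ has no greatest element, these sets can be chosen without one.*

*(ii) For every integer $k\ge1$ there is a compact convex set $A$ such that $P(A)=GP(A)$ is homeomorphic to $[0,1]^k$ and $PT_A(y)=\{0\}$ for all $y\in P(A)$.*

**Proof.** (i). Approximate $A_0$ by a polytope $X$. After a translation, $X$ lies in the unit cube of a suitable basis of a finite-dimensional subspace. The set given by Lemma 3.1 is within $\varepsilon\max\|G\|$ of $X$.

If compact sets $A_n\to A_0$ have greatest elements $y_n$, then a subsequence of $(y_n)$ converges to a greatest element of $A_0$. This gives the second assertion.

(ii). The space $Y$ is infinite-dimensional. Apply Lemma 3.1 with $E\subset\ker f$ and $X=[0,1]^k$. The map $F$ is a homeomorphism onto its image. It remains to show that $F(X)\subset GP(A)$ for small $\varepsilon$.

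The restrictions to $E$ of the elements of $\Omega^*$ form a convex cone in $E^*$. If this cone were not all of $E^*$, some nonzero $a\in E$ would satisfy $g(a)\ge0$ for all $g\in\Omega^*$. This is impossible, since $\Omega\cap\ker f=\{0\}$. Adding $f$, we therefore find $g_1,\dots,g_{2k}\in\Omega^\#$ whose restrictions to $E$ are the coordinate functionals and their negatives.

Let $L$ be a common Lipschitz constant of the concave functions $g_j\circ G$, and let $\varepsilon L<k^{-1/2}$. At each $t\in X$, the function $g_j\circ F$ has a supergradient $q_j$ within $\varepsilon L$ of the corresponding signed unit vector. Every unit vector of $R^k$ then has a positive inner product with some $q_j$. Hence some convex combination $\sum\theta_jq_j$ is zero. The functional $\sum\theta_jg_j\in\Omega^\#$ attains its maximum over $A$ at $F(t)$. By Lemma 2.1, $F(t)\in GP(A)$ and $0\in PT_A(F(t))$. □

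We turn to existence. For $\lambda>0$ put
$$C_\lambda=\{y\in Y\mid f(y)\ge\lambda\operatorname{dist}(y,\Omega)\}.$$
These are variants of the Henig dilating cones, see [5]. They are closed convex cones, and they decrease to $\Omega$ as $\lambda\to\infty$. Moreover $\Omega^\geq\subset\operatorname{int}C_\lambda$, and $f>0$ on $C_\lambda\setminus\{0\}$. In particular Proposition 2.2 applies to $C_\lambda$.

**Lemma 3.2** *If $\Omega$ contains no splitting tree, then neither does $C_\lambda$.*

**Proof.** Let $(z_s)$ be a splitting tree for the cone $C_\lambda$, with $\|z_s\|\ge2$. The values of $f$ at the $2^n$ descendants lying $n$ levels below $s$ are nonnegative and sum to at most $f(z_s)$. For large $n$, two of these values are as small as we please. The sum of the two corresponding vectors lies in $z_s-C_\lambda$. Passing to a subtree, we may thus assume that
$$f(z_s)<\tfrac\lambda2\,4^{-|s|}\qquad\text{for all }s.$$
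By the definition of $C_\lambda$, there are vectors $r_s$ with
$$\|r_s\|\le\tfrac12\,4^{-|s|},\qquad z_s-z_{s0}-z_{s1}-r_s\in\Omega.$$

Let $R_s$ be the sum of the $r_t$ over all finite words $t$ beginning with $s$. Then $\|R_s\|\le4^{-|s|}$. The vectors $\omega_s=z_s-R_s$ satisfy
$$\|\omega_s\|\ge1,\qquad\omega_s-\omega_{s0}-\omega_{s1}\in\Omega,\qquad\operatorname{dist}(\omega_s,\Omega)\le2\cdot4^{-|s|}.$$
Each $\omega_s$ dominates the sum of its descendants of length $n$. Hence $\operatorname{dist}(\omega_s,\Omega)\le2^n\cdot2\cdot4^{-n}$ for all large $n$, and $\omega_s\in\Omega$. So $(\omega_s)$ is a splitting tree in $\Omega$. □

Differentiability of convex operators is usually proved under Daniell-type assumptions on the cone, see [4], [16]. For curves, the absence of splitting trees is enough.

**Lemma 3.3** *Let $C$ be a closed convex cone with a base and with no splitting tree. Every $C$-concave map $\gamma:(0,1)\to Y$ is locally Lipschitz, and is differentiable outside a countable set.*

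**Proof.** Inequalities in this proof refer to $C$. By Proposition 2.2, $C$ is normal, say with constant $M$. The slopes
$$q(s,t)=\frac{\gamma(t)-\gamma(s)}{t-s},\qquad s<t,$$
are nonincreasing in each variable. For $[t-2h,t+2h]\subset(0,1)$ put
$$q^-(t,h)=q(t-2h,t-h),\qquad q^+(t,h)=q(t+h,t+2h),$$
and let $z(t,h)=q^-(t,h)-q^+(t,h)\in C$.

Every slope over a subinterval of $[t-h,t+h]$ lies between $q^+(t,h)$ and $q^-(t,h)$. It is therefore within $M\|z(t,h)\|$ of $q^+(t,h)$. It follows that $\gamma$ is locally Lipschitz, and that it is differentiable at $t$ whenever $\inf_h\|z(t,h)\|=0$.

Suppose that differentiability fails at uncountably many points. For some $\delta>0$, the set of $t$ with $\inf_h\|z(t,h)\|\ge\delta$ is uncountable. It contains a nonempty set $H$ without isolated points. Choose recursively $t_s\in H$ and $h_s>0$ so that the intervals $I_s=[t_s-2h_s,t_s+2h_s]\subset(0,1)$ satisfy
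$$I_{s0}\cup I_{s1}\subset(t_s-h_s,t_s+h_s),\qquad\max I_{s0}<\min I_{s1}.$$
Writing $q_s^\pm=q^\pm(t_s,h_s)$, we have
$$q_s^-\ge q_{s0}^-\ge q_{s0}^+\ge q_{s1}^-\ge q_{s1}^+\ge q_s^+.$$
Thus the vectors $z(t_s,h_s)$ form a splitting tree, a contradiction. □

To find concave curves of properly efficient points we use the following fixed point theorem.

**Theorem 3.2** ([8]) *Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. Every set-valued map from $K$ to $K$ with closed graph and nonempty convex values has a fixed point.*

**Lemma 3.4** *Let $A$ be compact and convex, let $a,b\in A$, and let $\lambda>0$. There is a $C_\lambda$-concave map $\gamma:[0,1]\to A$ with $\gamma(0)=a$, $\gamma(1)=b$, and $\gamma(t)\in GP(A)$ for $0<t<1$.*

**Proof.** Write $C=C_\lambda$. The set
$$W=\{y\in A\mid A\cap(y+\operatorname{int}C)=\emptyset\}$$
is closed. It is contained in $GP(A)$, as the cone $\operatorname{int}C\cup\{0\}$ shows.

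Fix $e\in\Omega^\geq$ and $\delta>0$ such that the closed ball of radius $\delta$ about $e$ lies in $C$. For $x\in A$ put
$$\rho(x)=\max\{r\in R\mid A\cap(x+re+C)\ne\emptyset\},\qquad S(x)=A\cap(x+\rho(x)e+C).$$
The maximum exists because $A$ is compact and $f(e)>0$, and it is nonnegative. Since $x-x'+\delta^{-1}\|x-x'\|e\in C$, we have $|\rho(x)-\rho(x')|\le\delta^{-1}\|x-x'\|$. Hence $S$ has closed graph and nonempty convex values. Also $S(x)\subset x+C$, and the maximality of $\rho(x)$ gives $S(x)\subset W$.

For $N\ge2$ put $y_0^N=a$ and $y_N^N=b$. Theorem 3.2, applied on $A^{N-1}$, yields points with
$$y_i^N\in S\Big(\frac{y^N_{i-1}+y^N_{i+1}}2\Big),\qquad0<i<N.$$
These points lie in $W$, and $2y_i^N-y_{i-1}^N-y_{i+1}^N\in C$. Applying the functionals of $C^*$ gives concave real sequences. Consequently
$$(l-i)y^N_j-(l-j)y^N_i-(j-i)y^N_l\in C\qquad(i\le j\le l).\tag{9}$$

Let $\gamma(t)$ be the limit of $y^N_{\lfloor Nt\rfloor}$ along a fixed free ultrafilter. It exists because $A$ is compact, and it lies in $W$ for $0<t<1$. Dividing (9) by $N$ and passing to the limit shows that $\gamma$ is $C$-concave. □

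**Theorem 3.3** *Suppose that $\Omega$ contains no splitting tree. Let $A$ be a nonempty compact convex set without a greatest element. Then the points $y\in GP(A)$ for which there is $d\neq0$ with*
$$Rd\subset GPT_A(y)\cap T_{GP(A)}(y)\tag{10}$$
*are dense in $P(A)$.*

**Proof.** Let $a\in P(A)$. By Remark 1.1 there is $b\in P(A)$ with $b\ne a$. Let $U_a$ and $U_b$ be disjoint open balls about $a$ and $b$, as small as we please. The compact sets $A\cap(a+C_\lambda)$ decrease to $\{a\}$, and likewise for $b$. Fix $\lambda$ such that
$$A\cap(a+C_\lambda)\subset U_a,\qquad A\cap(b+C_\lambda)\subset U_b.$$

Take $\gamma$ from Lemma 3.4. By concavity, $\gamma(t)\in(1-t)a+tb+C_\lambda$. So every cluster point of $\gamma(t)$ as $t\to0$ lies in $A\cap(a+C_\lambda)$. By compactness, $\gamma(t)\in U_a$ for small $t$. In the same way, $\gamma(t)\in U_b$ for $t$ near $1$.

By Lemmas 3.2 and 3.3, $\gamma$ is locally Lipschitz on $(0,1)$ and differentiable outside a countable set. Let $(0,t_1)$ be the largest initial interval that $\gamma$ maps into $U_a$. Then $t_1<1$ and $\gamma(t_1)\notin U_a$, so $\gamma$ is not constant on $(0,t_1)$. A locally Lipschitz map on an interval whose derivative vanishes almost everywhere is constant. Hence $d=\gamma'(t)\ne0$ for some $t\in(0,t_1)$.

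Put $y=\gamma(t)\in U_a\cap GP(A)$. Since $\gamma$ maps $(0,1)$ into $GP(A)$,
$$Rd\subset T_{GP(A)}(y)\subset T_A(y).$$
By Lemma 2.1 there is $g\in\Omega^\#$ with $g\le0$ on $T_A(y)$. This functional vanishes on $Rd$, so every point of that line maximizes $g$ over $T_A(y)$. Another application of Lemma 2.1 gives (10). □

The two halves combine into a characterization.

**Theorem 3.4** *For a nonzero closed convex cone $\Omega$ with a base in a Banach space, the following are equivalent.*

*(i) Every nonempty compact convex set without a greatest element has a nonzero tradeoff direction at some Pareto point.*

*(ii) For every such set $A$, the points $y\in GP(A)$ satisfying (10) for some $d\ne0$ are dense in $P(A)$.*

*(iii) $\Omega$ contains no splitting tree.*

*(iv) $\Omega$ is normal and contains no copy of $C_+[0,1]$.*

**Proof.** Theorem 3.1(ii) gives (i) → (iv). Proposition 2.2 gives (iv) → (iii), and Theorem 3.3 gives (iii) → (ii). Finally, (ii) → (i) because $P(A)\neq\emptyset$. □

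Following Krasnoselskii [10], a cone is *completely regular* if every norm-bounded increasing sequence converges. In a weakly sequentially complete space this is equivalent to normality, see [2, Section 3]. So, in these spaces, the regularity hypothesis of [2, Theorem 3.4] is exactly what existence requires.

**Corollary 3.1** *If $Y$ contains no isomorphic copy of $C[0,1]$, the conditions of Theorem 3.4 hold if and only if $\Omega$ is normal. If $Y$ is weakly sequentially complete, they hold if and only if $\Omega$ is completely regular. If $Y$ contains a copy of $C[0,1]$, they fail for some normal cone with a base.*

**Proof.** The first assertion follows from (iv). The second follows from the first, because weak sequential completeness passes to closed subspaces and $C[0,1]$ lacks it.

For the third, take the image of $C_+[0,1]$ under an embedding. It is closed and normal, and a Hahn–Banach extension of the integral is strictly positive on it. □

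**Example 3.1** Consider the cones of nonnegative elements in the classical spaces.

(a) The conditions of Theorem 3.4 hold in $\ell^p$ and $L^p[0,1]$ for $1\le p<\infty$, and in $c_0$. These cones are normal, and the spaces do not contain $C[0,1]$. Condition (ii) of Proposition 2.1 fails for each of them. Hence the dense set in Theorem 3.3 cannot be replaced by all of $GP(A)$.

(b) The conditions fail in $\ell^\infty$ and $L^\infty[0,1]$, whose cones contain copies of $C_+[0,1]$. They also fail in the Hilbert space $H^1(0,1)$, whose cone is not normal.

(c) For a compact metric space $K$, the conditions hold in $C(K)$ if and only if $K$ is countable. Indeed, for countable $K$ the dual of $C(K)$ is separable, so $C(K)$ does not contain $C[0,1]$. An uncountable $K$ maps continuously onto $[0,1]$, and composition with this map is a positive isometric embedding of $C[0,1]$.

## References

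[1] Albiac F., Kalton N.J., Topics in Banach Space Theory, Springer, New York 2006

[2] Bednarczuk E.M., Proper efficiency via tradeoff directions. Convex case, Research Report RB/48/2002, Systems Research Institute, Polish Academy of Sciences, Warsaw 2002

[3] Bishop E., Phelps R.R., The support functionals of a convex set, Proc. Sympos. Pure Math., 7(1963), 27-35

[4] Borwein J.M., Continuity and differentiability properties of convex operators, Proc. London Math. Soc., 44(1982), 420-444

[5] Borwein J.M., Zhuang D., Super efficiency in vector optimization, Trans. Amer. Math. Soc., 338(1993), 105-122

[6] Casini E., Miglierina E., Cones with bounded and unbounded bases and reflexivity, Nonlinear Analysis, 72(2010), 2356-2366

[7] Daniilidis A., De Bernardi C., Miglierina E., ABB theorems: results and limitations in infinite dimensions, arXiv:2407.10509

[8] Fan K., Fixed-point and minimax theorems in locally convex topological linear spaces, Proc. Nat. Acad. Sci. USA, 38(1952), 121-126

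[9] Henig M.I., Buchanan J.T., Tradeoff directions in multiobjective optimization problems, Mathematical Programming, 78(1997), 357-374

[10] Krasnoselskii M.A., Positive Solutions of Operator Equations, Noordhoff, Groningen 1964

[11] Lotz H.P., Rosenthal H.P., Embeddings of $C(\Delta)$ and $L^1[0,1]$ in Banach lattices, Israel J. Math., 31(1978), 169-179

[12] Mäkelä M.M., Nikulin Y., Mezei J., Generalizing trade-off directions in multiobjective optimization, Control and Cybernetics, 41(2012), no. 3

[13] Michalak A., On monotonic functions from the unit interval into a Banach space with uncountable sets of points of discontinuity, Studia Math., 155(2003), 171-182

[14] Miettinen K., Mäkelä M.M., On generalized trade-off directions in nonconvex multiobjective optimization, Mathematical Programming, 92(2002), 141-151

[15] Rosenthal H.P., On factors of $C([0,1])$ with non-separable dual, Israel J. Math., 13(1972), 361-378

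[16] Veselý L., Zajíček L., On differentiability of convex operators, J. Math. Anal. Appl., 402(2013), 12-22
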